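# The Price of Babbling in LQG Control under Adversarial Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial LQG game of Li, Dán, and Liu, an adversary multiplies a scalar state by a random gain, adds noise subject to a mutual information constraint, and discloses its choice after each stage. If gains of both signs are allowed, two gain values make the observation useless to an affine agent. This paper asks how many values are needed when the agent may be nonlinear. With three or more stages no attack suffices, and the game has no equilibrium, although its value is still the babbling reward. For a time-invariant system that the information constraint keeps stabilizable, we determine the long-run reward per stage that the best restricted attack concedes above this value. It is asymptotic to $C(8\log k/(\pi k))^2$ for $k\to\infty$ gain values, and to $C(2\pi/L)^2$ for a dynamic range $e^L\to\infty$, with $C$ in closed form. If the $k$-valued gains are i.i.d. and the noise is maximal, then $8/\pi$ is replaced by a strictly larger explicit constant.

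## I. INTRODUCTION

A controller whose sensor is under attack has to decide how much of the sensor's output to use. Li, Dán, and Liu [1] studied this decision in the adversarial linear quadratic Gaussian (ALQG) game, in which the adversary rescales the state and adds noise before the agent sees it. They found that, when the gain can take both signs, a zero-mean gain with two values and maximal noise supports a babbling equilibrium: the agent does best to ignore its current observation.

This conclusion depends on the agent being affine. A random sign removes the correlation between the state and the observation, but it leaves the magnitude intact. The proof of [1, Theorem 3] argues that affine strategies suffice. However, it averages over the prior law of the gain after the agent has seen the observation, where the posterior law is needed.

We therefore ask how rich the set of gains must be in order to silence the observation for an arbitrary agent. On a logarithmic scale the gain acts as additive noise. To hide the magnitude, this noise must be spread over a long interval, and its values must be close enough together that the agent cannot resolve them. With finitely many values the two requirements conflict.

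We make three contributions, all for the scalar game with gains of both signs.

1. We show that the babbling reward remains the value of the game, but that no attack attains it when there are at least three stages.
2. We find the asymptotic loss of the adversary, with its exact constant, when the number of gain values or their dynamic range is bounded. In the long-run result for stabilizable time-invariant systems, the attack may depend on the history and may vary its noise. The finite-horizon result assumes maximal noise in the next-to-last stage.
3. We find the corresponding long-run constant for i.i.d. gains with maximal noise, the form of the stationary attack in [1]. It is strictly larger, so an efficient adversary has to adapt its gains to the course of play.

Section II discusses related work, and Section III defines the game. Section IV states the results, Section V evaluates the constants, and Section VI concludes. The longer proofs are in the appendix.

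**Notation:** The gain is $\pi_i$ or $\Pi$, while $\pi$ without a subscript is $3.14\ldots$. The standard normal density is $\varphi$, logarithms are natural, and $\hat\kappa(\xi)=\int\kappa(t)e^{i\xi t}dt$. We write $\sim$ for a ratio that tends to one. The letter $c$ without a subscript is a positive constant that may change between occurrences.

## II. RELATED WORK

The game is that of [1], which builds on cheap talk [2] and its dynamic versions [3]. Ding, Peres, Ranade, and Zhai [4] showed that nonlinear controllers with memory outperform linear ones under multiplicative observation noise, even when the noise has mean zero. There the law of the gain is given, whereas here it is chosen by an opponent.

Hiding a scale by a nearly log-uniform factor is the classical invariance argument of minimax statistics. The squared-sine envelope that we use minimizes Fisher information on an interval [5]. Bickel [6] and Levit [7] found its role in second-order minimax estimation of a bounded mean, and our dynamic range law carries their idea over to a controlled system.

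The laws for $k$ gain values concern strategies of small support, for which Lipton and Young [8] gave general sampling bounds in finite games. Closer to our problem, Ma, Wu, and Yang [9] determine up to constant factors how many atoms are needed to approximate Gaussian location mixtures. Barletta and Dytso [10] relate the Fisher information of such mixtures to their support size. These are static results on additive mixing. Our problem involves signed scale mixtures, and the parameter to be hidden is steered by the agent.

We use two known tools. The upper bounds rest on the exponential accuracy of the trapezoidal rule [11]. The lower bounds use a bandlimited function that is nonpositive outside a short interval, a device due to Ingham and Logan [12], [13].

## III. ADVERSARIAL LQG CONTROL PROBLEM

For $1\le i\le N$, with $N\ge2$, the state, the manipulated state, and the reward are
$$s_{i+1}=\alpha_is_i+\beta_ia_i+z_i,\qquad \hat s_i=\pi_is_i+c_i,\qquad -\theta_is_i^2-\phi_ia_i^2 .$$
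Here $\alpha_i,\beta_i\neq0$ and $\theta_i,\phi_i>0$. The initial state is $\mathcal N(\mu_1,\sigma_1^2)$, and $z_i$ and $c_i$ are fresh centered Gaussian noises with variances $\omega_i^2$ and $\delta_i^2$. We assume $\sigma_1^2,\omega_i^2>0$.

### A. LQG Recapitulation

Put $\tilde\theta_{N+1}=0$ and
$$K_i=\frac{\tilde\theta_{i+1}\alpha_i\beta_i}{\phi_i+\tilde\theta_{i+1}\beta_i^2},\quad \gamma_i=(\phi_i+\tilde\theta_{i+1}\beta_i^2)K_i^2,\quad \tilde\theta_i=\theta_i+\tilde\theta_{i+1}\alpha_i^2-\gamma_i .$$
With full observation the optimal action is $-K_is_i$, and the closed-loop coefficient is $\chi_i=\alpha_i-\beta_iK_i$. Note that $\gamma_i>0$ for $i<N$.

### B. Adversarial Model

The public history $\mathcal F_i$ consists of $(\pi_j,\delta_j^2,\hat s_j,a_j)$ for $j<i$. An *attack* $g$ draws $(\pi_i,\delta_i^2)$ from a law that depends measurably on $\mathcal F_i$ only. Given $\mathcal F_i$, the state is then Gaussian, say $\mathcal N(\mu_i,\sigma_i^2)$.

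The gain satisfies $\pi_i\in[\varepsilon',\varepsilon]\setminus\{0\}$, and **we assume $\varepsilon'<0<\varepsilon$ throughout**. For a given $\lambda>1$, the observation must carry at least $\frac12\log\lambda$ nats about the state. Equivalently,
$$q_i:=\frac{\pi_i^2\sigma_i^2}{\pi_i^2\sigma_i^2+\delta_i^2}\ \ge\ \bar q:=1-\frac1\lambda .$$
We say that the noise is *maximal* if $q_i=\bar q$.

### C. The Game with an Unrestricted Agent

An agent strategy $f$ chooses $a_i$ as any measurable function of $(\mathcal F_i,\hat s_i)$. The agent maximizes the expected total reward $V(g,f)$, and the adversary minimizes it. We may assume that the actions are square integrable and that $a_N=0$. For $i<N$ we write
$$a_i=-K_i(\mu_i+u_i)$$
and call $u_i$ the *correction*. The *babbling strategy* is $u_i\equiv0$.

Let $d_N=0$, $d_i=\gamma_i+d_{i+1}\alpha_i^2/\lambda$, and $\check\theta_i=\tilde\theta_i+d_i$. The babbling reward of [1, Corollary 3] is
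$$\bar V_N=-\tilde\theta_1\mu_1^2-\check\theta_1\sigma_1^2-\sum_{i<N}\check\theta_{i+1}\omega_i^2 .$$
We define the *gap* of an attack by
$$\Delta_N(g)=\sup_fV(g,f)-\bar V_N ,$$
and study three classes of attacks.

- $\mathcal S_k$: after every history, the gain takes at most $k$ values.
- $\mathcal R_L$: after every history, the possible values of $\log|\pi_i|$ lie in an interval of length $L$.
- $\mathcal I_k$: the gains are drawn independently of the history from one law with at most $k$ values, and the noise is maximal.

The stationary attack of [1, Theorem 4] belongs to $\mathcal I_2$.

## IV. EQUILIBRIUM ANALYSIS

We first express the reward in terms of the corrections. We then treat a single stage, a finite horizon, and the time-invariant system in turn.

### A. Value and Belief Update

The innovation $W_i=\sqrt{q_i}(\hat s_i/\pi_i-\mu_i)/\sigma_i$ is standard normal and independent of $(\mathcal F_i,\pi_i,q_i)$. Given these and $W_i$, the mean of $s_i-\mu_i$ is $\sigma_i\sqrt{q_i}W_i$. Hence
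$$\mu_{i+1}=\chi_i\mu_i+\alpha_i\sigma_i\sqrt{q_i}\,W_i-\beta_iK_iu_i,\qquad \sigma_{i+1}^2=\alpha_i^2(1-q_i)\sigma_i^2+\omega_i^2. \tag{1}$$
Let $(\bar\mu_i,\bar\sigma_i^2)$ solve (1) with the same initial values and innovations, but with $q_i\equiv\bar q$ and $u_i\equiv0$. Put
$$m_i=\sqrt{\bar q}\,\mu_i/\sigma_i,\qquad \bar m_i=\sqrt{\bar q}\,\bar\mu_i/\bar\sigma_i .$$
Then $\bar\sigma_i$ is deterministic and $\bar m_i$ is Gaussian.

**Proposition 1.** *For all strategies,*
$$V(g,f)-\bar V_N=\sum_{i<N}E\Big[\gamma_i\big(2u_i(s_i-\mu_i)-u_i^2\big)+d_{i+1}\alpha_i^2\sigma_i^2(q_i-\bar q)\Big]. \tag{2}$$

*Proof.* Completing the square gives
$$E[\theta_is_i^2+\phi_ia_i^2+\tilde\theta_{i+1}s_{i+1}^2]=E[\tilde\theta_is_i^2+\gamma_i(s_i-\mu_i-u_i)^2]+\tilde\theta_{i+1}\omega_i^2 .$$
Moreover, $E(s_i-\mu_i)^2=E\sigma_i^2$, and (1) gives
$$\gamma_i\sigma_i^2=d_i\sigma_i^2-d_{i+1}(\sigma_{i+1}^2-\omega_i^2)-d_{i+1}\alpha_i^2\sigma_i^2(q_i-\bar q).$$
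Summing over $i<N$ yields (2). ∎

**Theorem 1.** *The game has the value $\bar V_N$, and the babbling strategy guarantees it. If $N\ge3$, or if $N=2$ and $\mu_1\ne0$, then every attack has a positive gap, and the game has no equilibrium.*

*Proof.* By (2), babbling earns at least $\bar V_N$. Theorem 2 below, whose proof does not use this theorem, gives $\inf_g\Delta_N(g)=0$.

For the last claim, let the agent babble until stage $N-1$ and then use $u=\eta\operatorname{sgn}(\mu)\mathbf 1\{|\hat s|>1\}$, where we drop the stage index. By (1) and the hypothesis, $\mu\neq0$ almost surely. Given the history, the gain $\Pi$, and $q$,
$$E\big[(s-\mu)\mathbf 1\{|\hat s|>1\}\big]=\sigma\sqrt q\,\big(\varphi(t-m)-\varphi(t+m)\big),$$
where $t=\sqrt q/(|\Pi|\sigma)$ and $m=\sqrt q\mu/\sigma$. This is nonzero and has the sign of $\mu$. Hence (2) is positive for small $\eta>0$. An equilibrium attack would have gap zero, so none exists. ∎

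An attack with gap $\eta$ forms an $\eta$-equilibrium with the babbling strategy. The rest of the paper determines what such an attack requires.

### B. Leakage in One Stage

Under maximal noise, $\hat s_i$ is a known multiple of $\pi_i(m_i+W_i)$. Let $W$ be standard normal and let $\Pi$ be an independent gain with law $\nu$. Put $Y=\Pi(m+W)$ and $\hat W=E[W\mid Y]$. We define the *leakage* and its clipped version by
$$\ell(m,\nu)=E\hat W^2,\qquad \ell_\eta(m,\nu)=\max_{|u|\le\eta}E\big[2Wu(Y)-u(Y)^2\big].$$
The maximizer is $\hat W$ clipped to $[-\eta,\eta]$. Both quantities are even in $m$, and $0\le\ell_\eta\le\ell\le1$. The results involve the rescaled Dawson function
$$D(m)=\int_0^\infty e^{-t^2/2}\sin(mt)\,dt=e^{-m^2/2}\int_0^me^{t^2/2}dt .$$
It satisfies $|D|\le2$, $|D'|\le1$, and $|mD(m)|\le c$, and it vanishes only at zero.

**Proposition 2.** *Fix $0<\eta\le1$. The following hold uniformly for $m$ in compact subsets of $\mathbb R\setminus\{0\}$.*

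*(i) Over laws with $\log|\Pi|$ in an interval of length $L\to\infty$, the infima of $\ell$ and of $\ell_\eta$ are asymptotic to $(2\pi D(m)/L)^2$.*

*(ii) Over laws with at most $k\to\infty$ values, both infima are asymptotic to $\big(8D(m)\log k/(\pi k)\big)^2$.*

The proof is in Appendices A and B. The upper bounds come from the laws $\nu_{n,h}$ given by
$$P\big(\Pi=\pm\varepsilon_0e^{-jh}\big)=\frac1n\sin^2\frac{\pi j}{n}\quad\text{for each sign and }1\le j<n, \tag{3}$$
where $\varepsilon_0=\min(\varepsilon,-\varepsilon')$. In case (ii), the step $h$ is close to $\pi^2/(2\log k)$.

### C. Attacks with Limited Resources

Define
$$C_N=\bar q\sum_{i<N}\gamma_i\bar\sigma_i^2\,E\,D(\bar m_i)^2 .$$

**Theorem 2.** *Fix $N\ge2$. With the infima taken over attacks whose noise is maximal in stage $N-1$,*
$$\lim_{L\to\infty}L^2\inf_{\mathcal R_L}\Delta_N=4\pi^2C_N,\qquad \lim_{k\to\infty}\Big(\frac{k}{\log k}\Big)^2\inf_{\mathcal S_k}\Delta_N=\frac{64}{\pi^2}\,C_N .$$

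**Remark 1.** Since $d_N=0$, reducing the noise in stage $N-1$ carries no penalty in (2). We do not determine the finite-horizon constants when the adversary exploits this freedom. The restriction is not needed in Theorem 3.

**Time-invariant system:** Let the parameters be independent of $i$, and let $\lambda>\alpha^2$. As $N-i\to\infty$, the coefficients $\check\theta_i,\gamma_i,\chi_i$ tend to limits $\check\theta,\gamma,\chi$, with $|\chi|<1$. The babbling reward per stage tends to $-\check\theta\omega^2$. Put
$$v=\frac{\alpha^2\bar q^2}{1-\chi^2},\qquad r=\frac v{1+v},\qquad C=\frac{\gamma(\lambda-1)\omega^2}{\lambda-\alpha^2}\sqrt{\frac{1-r}{1+r}}\,\arcsin r . \tag{4}$$
For a class $\mathcal G$ of attacks, the *long-run gap* is
$$\Delta(\mathcal G)=\limsup_{N\to\infty}\frac1N\inf_{g\in\mathcal G}\Delta_N(g).$$
The next two theorems also hold with $\liminf$ in this definition.

**Theorem 3.** *For a time-invariant system with $\lambda>\alpha^2$, as $L\to\infty$ and $k\to\infty$,*
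$$\Delta(\mathcal R_L)\sim C\Big(\frac{2\pi}{L}\Big)^2,\qquad \Delta(\mathcal S_k)\sim C\Big(\frac{8\log k}{\pi k}\Big)^2 .$$

**Theorem 4.** *Under the same assumptions,*
$$\Delta(\mathcal I_k)\sim C\Big(\frac{4\log k}{k\arccos r}\Big)^2 .$$

Theorems 2 and 3 are proved in Appendix C, and Theorem 4 in Appendix D. Inverting the last two results gives the resources needed for approximate babbling.

**Corollary 1.** *Under the same assumptions, as $\eta\to0$, the least $k$ with $\Delta(\mathcal S_k)\le\eta$ is asymptotic to*
$$\frac4\pi\sqrt{\frac C\eta}\,\log\frac1\eta .$$
*For $\mathcal I_k$, this number is multiplied by $\pi/(2\arccos r)>1$.*

**Remark 2.** The results have the following consequences.

- The asymptotic gaps do not depend on $\varepsilon'$ or $\varepsilon$. What matters is the ratio of the largest gain magnitude to the smallest.
- The advantage of the agent decays only as the inverse square of the logarithm of this ratio.
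- The agent could improve its observations by steering $\mu_i$, and the adversary could randomize its noise level. Neither changes the leading term in Theorem 3.
- When $|m_i|$ is large, the agent can resolve a fine grid of gains. An adaptive adversary refines its grid on these rare occasions. An i.i.d. adversary has to use a finer grid in every stage, which explains Theorem 4.

## V. NUMERICAL RESULTS

Table I evaluates (4) with $\beta=-1.5$, $\omega^2=1$, $\theta=2$, and $\phi=1$. The first row is the system used in [1], and the second is an unstable variant. These are evaluations of the asymptotic constants, not simulations at finite $k$.

**Table I: Constants for two systems**

| $\alpha$ | $\lambda$ | $\check\theta\omega^2$ | $r$ | $C$ | $\pi/(2\arccos r)$ |
|---|---|---|---|---|---|
| $-0.5$ | $2$ | $2.585$ | $0.059$ | $0.0138$ | $1.04$ |
| $-2$ | $5$ | $67.30$ | $0.729$ | $16.49$ | $2.08$ |

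In the stable system the belief mean is usually small compared with its standard deviation, so the magnitude of the observation reveals little. In the unstable system $C$ is about a quarter of the babbling cost. There an i.i.d. attack asymptotically needs more than twice as many gain values as an adaptive one.

## VI. CONCLUSION

Against an unrestricted agent, the babbling reward of the ALQG game with gains of both signs is a limit that the adversary can approach but, with three or more stages, cannot reach. For stabilizable time-invariant systems we found the exact asymptotic cost of approaching it, in terms of both the number of gains and their dynamic range. Two questions left open are the corresponding law under an entropy constraint on the gain, and the finite-horizon constants when the noise in stage $N-1$ is free.

## APPENDIX

### A. Proof of Proposition 2: Upper Bounds

Put $X=m+W$ and $T=\log|X|$. For $a=0,1,2$, define
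$$F_a(t)=e^t\big[(e^t-m)^a\varphi(e^t-m)+(-e^t-m)^a\varphi(e^t+m)\big],$$
and let $G_\pm(t)=\varphi(e^t-m)\pm\varphi(e^t+m)$. Then
$$E[W^a;T\in dt]=F_a\,dt,\qquad F_1=-G_-',\qquad E[W\operatorname{sgn}X;T\in dt]=-G_+'\,dt .$$
Integration by parts gives $E[WT]=\int G_-=\text{p.v.}\,E[1/X]=D(m)$.

For a gain law $\nu$, let $\nu^0$ be the law of $\log|\Pi|$, and let $\nu^1(dt)=E[\operatorname{sgn}\Pi;\log|\Pi|\in dt]$.

**Lemma 1.** *Fix $0<y<\pi/4$ and $b>\sin^2y/(2\cos2y)$. If $L=nh$ is large and $|m|\le\log L$, then*
$$\sqrt{\ell(m,\nu_{n,h})}\le\frac{2\pi|D(m)|}{L}+c\,\delta+cL^{-9/8},\qquad \delta:=e^{bm^2-2\pi y/h},$$
*where $c$ depends only on $y$ and $b$.*

*Proof.* Since $\ell\le1$, we may assume that $\delta$ is below a small constant. Let $\rho(t)=(2/L)\sin^2(\pi t/L)$ on $[0,L]$ and $\rho=0$ elsewhere. After a translation, $\nu^0$ has mass $h\rho(jh)$ at $jh$. The sign of $Y$ is independent of $(W,|Y|)$, so
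$$\ell=\int\frac{A_1^2}{A_0},\qquad A_a(t)=h\sum_{j\in\mathbb Z}\rho(jh)F_a(t-jh).$$

The functions $F_a$ are entire and decay at both ends of the strip $|\operatorname{Im}t|\le y$. On its boundary, for either sign in front of $m$,
$$|\varphi(e^{t\pm iy}\pm m)|\le\exp\Big(\frac{m^2\sin^2y}{2\cos2y}-\frac{\cos2y}2\Big(e^t-\frac{|m|\cos y}{\cos2y}\Big)^2\Big).$$
Shifting the contour therefore bounds the Fourier transform of $t^sF_a(t)$ by $ce^{bm^2-y|\xi|}$ for $a,s\in\{0,1,2\}$. By Poisson summation, uniformly in $t$,
$$h\sum_j(t-jh)^sF_a(t-jh)=E[W^aT^s]+O(\delta). \tag{5}$$

We have $E[(1+W^2)(1+T^2+e^{|T|/2})]\le c(1+|m|)\le c\log L$ and $|F_1|\le F_0+F_2$. Insert the expansion
$$\rho(jh)=\rho(t)-(t-jh)\rho'(t)+O\big(L^{-3}(t-jh)^2\big)$$
into $A_a$ and apply (5). On $I=[L^{1/4},L-L^{1/4}]$ we have $\rho\ge8L^{-5/2}$ and $|\rho'|\le2L^{-1/4}\rho$. Hence, on $I$,
$$A_0=\rho\,\big(1+O(\delta+L^{-1/4}\log L)\big),\qquad A_1=-D(m)\rho'+O(\delta\rho+L^{-3}\log L).$$
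Since $\int\rho'^2/\rho=4\pi^2/L^2$, Minkowski's inequality gives
$$\Big(\int_I\frac{A_1^2}{A_0}\Big)^{1/2}\le\frac{2\pi|D(m)|}L+O(\delta+L^{-5/4}\log L).$$

Outside $I$ we use $A_1^2/A_0\le A_2$. The integral of $A_2$ there is at most $E[W^2;|T|>L^{1/4}]$ plus the mass of $\nu^0$ within distance $2L^{1/4}$ of $\{0,L\}$. Both terms are $O(L^{-9/4})$. ∎

We use Lemma 1 in three ways, each with a rate $x\to0$.

- **(R)** Given $L$, take $h=L/n\le1/L$ and $x=2\pi/L$.
- **(S)** Given $k$, take $n=\lfloor k/2\rfloor+1$, $h=2\pi y/(\log k+bm^2)$, and $x=2\log k/(yk)$.
- **(I)** Take the same $n$ and $x$ as in (S), but $h=2\pi y/\log k$.

In case (R), $\sqrt\ell\le x|D(m)|+o(x)$ uniformly for $|m|\le\log L$. In case (S), the same bound holds uniformly for $|m|\le(\log k)^{2/3}$. Indeed, in that range $\delta=1/k$, $L\ge k/\log^2k$, and
$$\frac{2\pi|D(m)|}{L}\le x|D(m)|\Big(1+\frac{bm^2}{\log k}\Big)=x|D(m)|+o(x).$$
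Letting $y\uparrow\pi/4$ proves the upper bounds in Proposition 2.

In case (I), $2\pi/L\le x$ and $\delta=e^{bm^2}/k=o(x)e^{bm^2}$.

For $m$ outside the ranges just considered we use $\ell\le1$. It follows that in all three cases, for every $\eta>0$ and uniformly in $m\in\mathbb R$,
$$\ell(m,\nu_{n,h})\le(1+\eta)x^2D(m)^2+o(x^2)\,e^{b_0m^2}. \tag{6}$$
Here $b_0>0$ is arbitrary in cases (R) and (S), and $b_0=2b$ in case (I).

### B. Proof of Proposition 2: Lower Bounds

The choice $u=\eta\,(E|\hat W|)\operatorname{sgn}\hat W$ shows that $\ell_\eta\ge\eta(E|\hat W|)^2$ for $\eta\le1$. Testing $W$ against bounded functions of $\log|Y|$, with and without the factor $\operatorname{sgn}Y$, then gives
$$\|\nu^0*G_-'\|_1,\ \|\nu^1*G_+'\|_1\ \le\ E|\hat W|\ \le\ \sqrt{\ell_\eta(m,\nu)/\eta}. \tag{7}$$

We now consider sequences of gain laws and suppress the index. We say that a sequence has *width* $L\to\infty$ if there are real Schwartz functions $B$ and sets $J$ of measure at most $L$ such that, with $P=\nu^0*B$,
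$$\int B=1,\qquad \int|tB(t)|\,dt\le\sqrt L,\qquad \|P'\|_1\to0,\qquad \int_{J^c}P_+\to0 .$$

**Lemma 2.** *Suppose that the laws $\nu$ have width $L$ and that $m\to m_*\neq0$. Then, for fixed $0<\eta\le1$,*
$$\liminf L^2\ell_\eta(m,\nu)\ge4\pi^2D(m_*)^2 .$$

*Proof.* We may assume that $m>0$ and $\ell_\eta=O(L^{-2})$. Write $D=D(m)$, so that $G=G_-/D$ is a probability density. Fix $w\ge2/\eta$, and put
$$\Lambda(t)=\frac{e^{-|t|/w}}{2w},\qquad H=G*\Lambda,\qquad p=\nu^0*H,\qquad \psi=-\frac{Dp'}p .$$
Since $|p'|\le p/w$, the test function $u=(\psi*\Lambda)(\log|Y|)$ is bounded by $\eta$. It satisfies $E[Wu]=D^2\int p'^2/p$.

The inequalities $e^{-|s|/w}\Lambda(t)\le\Lambda(t-s)\le e^{|s|/w}\Lambda(t)$ give $F_0*\Lambda\le b_wH$, where
$$b_w=\frac{\int F_0(s)e^{|s|/w}ds}{\int G(s)e^{-|s|/w}ds}.$$
As $w\to\infty$, we have $b_w\to1$ uniformly for $m$ near $m_*$. By Jensen's inequality, $Eu^2\le b_w\int\psi^2p$. Therefore
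$$\ell_\eta\ge(2-b_w)D^2\int\frac{p'^2}p. \tag{8}$$

By (7), $\|p'\|_1=O(1/L)$. Since $p*B=P*H$,
$$\|p-P\|_1\le\|p'\|_1\int|tB|+\|P'\|_1\int|t|H\longrightarrow0 .$$
Hence $\delta:=\int_{J^c}p\to0$.

Put $\tau=\sqrt\delta/L$. The open set $\{p>\tau\}$ has measure at most $L(1+\sqrt\delta)$. The function $(\sqrt p-\sqrt\tau)_+$ has $L^2$ norm at least $\sqrt{1-\delta}-\delta^{1/4}$, as one sees by restricting it to $J$. Wirtinger's inequality on each component of $\{p>\tau\}$ gives
$$\int\frac{p'^2}p=4\int\big((\sqrt p)'\big)^2\ge(1-o(1))\frac{4\pi^2}{L^2}.$$
Insert this into (8), and then let $w\to\infty$. ∎

If $\nu^0$ is supported on an interval of length $L$, take for $B$ a fixed smooth probability density rescaled to $[-\sqrt L,\sqrt L]$. The width is then $L+2\sqrt L$, which proves the lower bound in (i).

For (ii), call a real integrable function $\kappa$ *$y$-regular* if $\hat\kappa$ is continuously differentiable and
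$$|\hat\kappa(\xi)|\ge c^{-1}e^{-y|\xi|},\qquad |\hat\kappa'(\xi)/\hat\kappa(\xi)|\le c(1+|\xi|).$$

**Lemma 3.** *Let $\nu$ have at most $k\to\infty$ atoms. Suppose that $\kappa_0$ and $\kappa_1$ are $y$-regular, with constants independent of $k$, that $\kappa_0$ has an integrable derivative, and that*
$$\|\nu^0*\kappa_0'\|_1+\|\nu^1*\kappa_1\|_1=O(\log k/k). \tag{9}$$
*Then the laws $\nu$ have width $\pi y'k/\log k$ for every $y'>y$.*

*Proof.* Choose $y<y''<y'$, and put $R=\pi y'/y''$ and $\Omega=(\log k)/y''$. Since $R>\pi$, there is a real even $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\int\psi'^2<R^2\int\psi^2$. By Plancherel's theorem, $(R^2-t^2)\hat\psi(t)^2$ has positive integral. Normalize it to a function $B_1$ of integral one, and let $B(t)=\Omega B_1(\Omega t)$. Then $\hat B$ is smooth and supported in $[-\Omega,\Omega]$, and $B(t)\le0$ for $|t|\ge R/\Omega$.

For $a=0,1$ write $B=\kappa_a*\psi_a$, where $\hat\psi_a=\hat B/\hat\kappa_a$. Regularity gives
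$$\|\psi_a\|_1\le c\big(\|\hat\psi_a\|_2+\|\hat\psi_a'\|_2\big)\le c\,\Omega^{3/2}k^{y/y''}.$$
Together with (9), this yields $\|P'\|_1\to0$ and $\|\nu^1*B\|_1\to0$.

One of the two signs, say $\varsigma$, is carried by at most $k/2$ atoms of $\nu$. Thus $\nu^0+\varsigma\nu^1$ is a nonnegative measure with at most $k/2$ atoms. Let $J$ be the set of points within distance $R/\Omega$ of these atoms. Its measure is at most $kR/\Omega=\pi y'k/\log k$. Outside $J$ we have $(\nu^0+\varsigma\nu^1)*B\le0$, so $P_+\le|\nu^1*B|$ there. The moment condition holds because $\int|tB|=O(1/\Omega)$. ∎

It remains to show that $G_-$ and $G_+'$ are $(\pi/4)$-regular, locally uniformly in $m>0$. Expanding in powers of $m$ gives, for $\operatorname{Re}s>-1$,
$$\int G_-e^{st}dt=2^{(s+1)/2}\,\Gamma\Big(\frac{s+1}2\Big)\varphi(m)\Phi_-(m,s),$$
$$-\int G_+'e^{st}dt=2^{1+s/2}\,\Gamma\Big(1+\frac s2\Big)\varphi(m)\Phi_+(m,s),$$
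where
$$\Phi_-=m\,{}_1F_1\Big(\frac{s+1}2;\frac32;\frac{m^2}2\Big),\qquad \Phi_+={}_1F_1\Big(\frac s2;\frac12;\frac{m^2}2\Big).$$

As functions of $m$, both $\Phi_\pm$ solve $(\varphi\Phi')'=s\varphi\Phi$, and either $\Phi$ or $\Phi'$ vanishes at $m=0$. If $\Phi(m,s)=0$, integration by parts gives
$$s\int_0^m\varphi|\Phi|^2=-\int_0^m\varphi|\Phi'|^2,$$
so $s$ is real and negative. By Gronwall's inequality, $\Phi$ is entire in $s$ of order at most $1/2$. Hadamard's theorem therefore gives
$$\Phi(m,s)=\Phi(m,0)\prod_j(1+s/s_j),\qquad s_j>0 .$$
On the imaginary axis it follows that
$$|\Phi(m,s)|\ge\Phi(m,0)>0,\qquad \Big|\frac{\partial_s\Phi}{\Phi}\Big|\le\sum_j\frac1{s_j}=\frac{\partial_s\Phi(m,0)}{\Phi(m,0)} .$$
Both bounds are continuous in $m>0$. By Stirling's formula, the two gamma factors at $s=i\xi$ have modulus at least $c^{-1}e^{-\pi|\xi|/4}$ and logarithmic derivative $O(1+|\xi|)$. This proves regularity.

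To prove the lower bound in (ii), take any sequence with $m\to m_*>0$ and $\ell_\eta=O(\log^2k/k^2)$. By (7), condition (9) holds with $\kappa_0=G_-$ and $\kappa_1=G_+'$. Apply Lemmas 3 and 2, and let $y'\downarrow\pi/4$. ∎

### C. Proofs of Theorems 2 and 3

For Theorem 2, constants may depend on $N$. In the time-invariant case they do not, for the following reasons. For $i<N$, the quantities $|K_i|$, $\gamma_i$, and $\sigma_i$ are bounded above and away from zero. For $i\le N-2$ we have $d_{i+1}\ge\gamma_{i+1}\ge1/c$. Finally, both recursions in (1) are uniformly exponentially stable, because $\alpha^2/\lambda<1$ and $\chi_i\to\chi$ as $N-i\to\infty$.

Put $Q=\sum_{i\le N-2}E(q_i-\bar q)$. The difference $\bar\sigma_i^2-\sigma_i^2$ is the output of a stable filter driven by $\alpha_i^2\sigma_i^2(q_i-\bar q)$. The difference $\mu_i-\bar\mu_i$ is the output of a stable filter driven by $\alpha_i(\sigma_i\sqrt{q_i}-\bar\sigma_i\sqrt{\bar q})W_i-\beta_iK_iu_i$. Hence
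$$\sum_{i<N}E\big[(\mu_i-\bar\mu_i)^2+(\sigma_i^2-\bar\sigma_i^2)^2\big]\le c\Big(Q+\sum_{i<N}Eu_i^2\Big). \tag{10}$$

*Lower bounds.* Let $x=2\pi/L$ or $x=8\log k/(\pi k)$, according to the class, and fix a small $\eta>0$. The set $\{D^2\ge\eta\}$ is compact and excludes zero. By Proposition 2, once $x$ is small, every admissible gain law satisfies
$$\ell_\eta(m,\nu)\ge x^2\big(D(m)^2-\eta\big)\quad\text{for all }m. \tag{11}$$

Given an attack, let $\nu_i$ be the law of $\pi_i$ given $\mathcal F_i$. Let $u_i^*$ be the maximizer that defines $\ell_\eta(m_i,\nu_i)$. It is a clipped ratio of integrals against $\nu_i$, and so is jointly measurable. The agent plays
$$u_i=\sqrt{\bar q}\,\sigma_i\,u_i^*\big(\sqrt{\bar q}\,\hat s_i/\sigma_i\big).$$
For Theorem 3 it sets $u_{N-1}=0$ instead, and we omit that one stage from the sums and from $C_N$.

Fix $\mathcal F_i$ and $\pi_i$, and write $u_i=\sigma_i\tilde u(z)$ with $z=(\hat s_i/\pi_i-\mu_i)/\sigma_i$. Then $|\tilde u|\le\eta$. Given also $q_i=q$, the expectation of $2u_i(s_i-\mu_i)-u_i^2$ is
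$$\sigma_i^2\int\big(2qz\,\tilde u(z)-\tilde u(z)^2\big)\sqrt q\,\varphi(\sqrt q\,z)\,dz .$$
Its derivative in $q\in[\bar q,1]$ is $O(\eta)$. At $q=\bar q$, its average over $\pi_i$ is $\bar q\sigma_i^2\ell_\eta(m_i,\nu_i)$. For small $\eta$, the last term in (2) thus outweighs whatever the adversary gains by reducing the noise, and
$$\Delta_N(g)\ge\bar q\sum_i\gamma_iE\big[\sigma_i^2\ell_\eta(m_i,\nu_i)\big]+Q/c . \tag{12}$$

Since $D^2$ is bounded and Lipschitz,
$$\big|\sigma_i^2D(m_i)^2-\bar\sigma_i^2D(\bar m_i)^2\big|\le c|\mu_i-\bar\mu_i|+c(1+|\bar\mu_i|)\,|\sigma_i^2-\bar\sigma_i^2| .$$
Combine this with (10), (11), (12), the bound $|u_i|\le c\eta$, and the Cauchy–Schwarz inequality. We obtain
$$\Delta_N(g)\ge x^2\big(C_N-cN\eta-c\sqrt{NQ}\big)+Q/c\ \ge\ x^2(C_N-cN\eta)-cNx^4, \tag{13}$$
with $c$ independent of $\eta$ and $g$.

*Upper bounds.* The adversary uses maximal noise and the gain law (R) or (S), evaluated at $m=m_i$. Then $\sigma_i=\bar\sigma_i$ and $Q=0$. Let $e_i=E[s_i-\mu_i\mid\mathcal F_i,\hat s_i]$, so that $Ee_i^2=\bar q\bar\sigma_i^2E\ell(m_i,\nu_i)$. From (2) and the inequality $2ue_i-u^2\le e_i^2/(1-\eta)-\eta u^2$, every agent strategy satisfies
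$$V-\bar V_N\le\sum_{i<N}\gamma_i\Big[\frac{\bar q\bar\sigma_i^2}{1-\eta}\,E\ell(m_i,\nu_i)-\eta\,Eu_i^2\Big]. \tag{14}$$

Fix $b_1>b_0$ and $R\ge1$. We claim that
$$\ell(m_i,\nu_i)\le(1+\eta)x^2D(\bar m_i)^2+o(x^2)\,e^{b_1\bar m_i^2}+\frac{(m_i-\bar m_i)^2}{R^2}. \tag{15}$$
If $|m_i-\bar m_i|>R$, this follows from $\ell\le1$. Otherwise it follows from (6), using $b_0m_i^2\le b_1\bar m_i^2+cR^2$ and
$$cx^2|m_i-\bar m_i|\le c^2R^2x^4+(m_i-\bar m_i)^2/R^2 .$$

By (10), we can choose $R$, independently of $x$ and $f$, so that the last terms in (15) are absorbed by the terms $-\eta\gamma_iEu_i^2$ in (14). The Gaussian variables $\bar m_i$ have bounded means and variances, so $Ee^{b_1\bar m_i^2}\le c$ if $b_0$ and $b_1$ are small. Therefore
$$\Delta_N(g)\le\frac{1+\eta}{1-\eta}\,x^2C_N+N\,o(x^2). \tag{16}$$
In the time-invariant case, the term $o(x^2)$ is uniform in $N$. Letting $x\to0$, and then $\eta\to0$ and $y\uparrow\pi/4$, in (13) and (16) proves Theorem 2.

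For Theorem 3 it remains to show that $C_N/N\to C$. As $\min(i,N-i)\to\infty$, recursion (1) shows that
$$\bar q\bar\sigma_i^2\to\frac{(\lambda-1)\omega^2}{\lambda-\alpha^2}$$
and that the law of $\bar m_i$ tends to $\mathcal N(0,v)$. For $M$ with this law, the sine representation of $D$ gives
$$E\,D(M)^2=\int_0^\infty\!\!\int_0^\infty e^{-(1+v)(s^2+t^2)/2}\sinh(vst)\,ds\,dt=\frac{\arcsin r}{(1+v)\sqrt{1-r^2}} .$$
The last step is the formula for Gaussian quadrant probabilities. Since $1+v=1/(1-r)$, this agrees with (4). ∎

### D. Proof of Theorem 4

*Upper bound.* Let $y<\frac12\arccos r$. This condition is equivalent to $\sin^2y/\cos2y<1/(2v)$. We can therefore choose $b$ as in Lemma 1, and $b_1$, with $b_0=2b<b_1<1/(2v)$.

The adversary uses the law (I), which does not depend on $m$. We have $Ee^{b_1\bar m_i^2}\le c$ in all but a bounded number of stages, and in those stages we use $\ell\le1$. The proof of (16) then applies with an additional term that is bounded in $N$. Let $N\to\infty$, then $k\to\infty$, and finally $\eta\to0$ and $y\uparrow\frac12\arccos r$.

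*Lower bound.* Consider any sequence of attacks in $\mathcal I_k$, with gain laws $\nu$, along which $k,N\to\infty$ and $\Delta_N/N=O(\log^2k/k^2)$. It suffices to prove (11) for these laws with $x=4\log k/(k\arccos r)$, since (13) then gives the result.

Fix $0<v'<v$ and a large integer $n$. Let the agent use the clipped correction of Appendix C, with $\eta=1$, in the stages $i\in[2n,N-n]$ that are multiples of $n$, and babble otherwise. In such a stage, (1) expresses $m_i$ as the sum of two independent variables. The first is determined by $\mathcal F_{i-n+1}$ and has a bounded second moment. The second is a centered Gaussian built from $W_{i-n+1},\dots,W_{i-1}$, and for large $n$ its variance lies in $[(v+v')/2,\,2v]$. Hence $m_i$ has a density of at least $c^{-1}e^{-m^2/(2v')}$. By (2),
$$\int\ell_1(m,\nu)\,e^{-m^2/(2v')}dm\le c\,\Delta_N/N=O(\log^2k/k^2). \tag{17}$$

We now average the kernels in (7) over $m$ with a Gaussian weight of complex variance. Take $z\in\mathbb C$ with $|z-v'|<v'$, which is equivalent to $\operatorname{Re}(1/z)>1/(2v')$. Put $\varphi_z(m)=(2\pi z)^{-1/2}e^{-m^2/(2z)}$ and $\zeta=1+z$. Gaussian integration gives
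$$\int m\varphi_z(m)\,G_-(t)\,dm=\frac{2z}\zeta\,e^t\varphi_\zeta(e^t),\qquad \int\varphi_z(m)\,G_+'(t)\,dm=-\frac2\zeta\,e^{2t}\varphi_\zeta(e^t).$$
The function $(1+m^2)|\varphi_z(m)|^2e^{m^2/(2v')}$ is integrable. By (7), (17), and the Cauchy–Schwarz inequality, condition (9) therefore holds for
$$\kappa_a(t)=\operatorname{Re}\Big[\zeta^{-(1+a)/2}\,e^{(1+a)t}\exp\big(-e^{2t}/(2\zeta)\big)\Big],\qquad a=0,1 .$$

With $\vartheta=\arg\zeta$, the Fourier transforms of these kernels are
$$\hat\kappa_a(\xi)=2^{(a-1)/2}\,(2|\zeta|)^{i\xi/2}\cosh(\vartheta\xi/2)\,\Gamma\Big(\frac{1+a+i\xi}2\Big).$$
Both kernels are thus $y$-regular with $y=\pi/4-|\vartheta|/2$.

The point $\zeta$ ranges over the open disc with center $1+v'$ and radius $v'$. On this disc the supremum of $|\vartheta|$ is $\arcsin\big(v'/(1+v')\big)$. Letting $v'\uparrow v$, we can bring $y$ arbitrarily close to
$$\frac\pi4-\frac12\arcsin r=\frac12\arccos r .$$
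By Lemma 3, the laws $\nu$ have width $\pi y'k/\log k$ for every $y'>\frac12\arccos r$. Lemma 2 and the compactness of $\{D^2\ge\eta\}$ now give (11) with the required $x$. ∎
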